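# A short proof of the optimal order of the worst case complexity bounds for direct search

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known worst case bounds on the number of function evaluations of directional direct search with sufficient decrease depend on the polling set $D\subset\mathbb R^n$ through the ratio $|D|/\mathrm{cm}(D)^2$, when the forcing function is quadratic. Here $\mathrm{cm}(D)$ is the cosine measure. Dodangeh, Vicente and Zhang showed that this ratio is at least a universal constant times $n^2$ for every positive spanning set, by appealing to estimates on sphere covering.

We give a self-contained proof of a few lines, with the explicit lower bound $n(n+1)/2$. It counts the active constraints at a vertex of a polytope and then applies Pythagoras' theorem. Better constants are known; the contribution is the simplicity of the argument.

**Keywords:** Direct search, worst case complexity, positive spanning set, cosine measure, active constraints.

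**AMS Subject Classification:** 90C56, 90C30, 52A40.

## 1. Introduction

Consider the unconstrained problem
$$\min_{x\in\mathbb R^n} f(x),$$
where $f$ is smooth but only its values are available. A directional direct-search method tests finitely many points around the current iterate. It moves if one of them is sufficiently better, and shortens its step otherwise. The test directions usually form a positive spanning set (PSS), that is, a finite set of non-zero vectors whose non-negative combinations fill $\mathbb R^n$.

Vicente [15] bounded the number of function evaluations that such a method needs to reach a gradient of norm at most $\epsilon$, and Dodangeh and Vicente [6] treated convex functions. With a quadratic forcing function and a fixed PSS $D$, both bounds are proportional to $|D|/\mathrm{cm}(D)^2$. This ratio equals $2n^2$ for $D_\oplus=\{\pm e_1,\dots,\pm e_n\}$. Dodangeh, Vicente and Zhang [7] proved that no PSS has a ratio of smaller order: there is a universal $c>0$ such that
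$$\frac{|D|}{\mathrm{cm}(D)^2}\ \ge\ c\,n^2 \tag{1}$$
for all $n\ge 1$ and all PSSs $D$ in $\mathbb R^n$.

Their proof turns $D$ into a covering of the sphere by equal caps. It then quotes a covering estimate, due to Tikhomirov [14] for $|D|\le 2n$ and to earlier authors, among them [3, 4], for larger sets. The difficulty lies in that estimate.

Other results in convex geometry also imply (1). One is the volume bound of Ball and Pajor [1] for intersections of slabs. Another is the theorem of Ball and Prodromou [2] on quadratic forms over sections of the cube, which gives $c=1$. Recently Ivanov [11] adapted the method of [2] to half-spaces and obtained, by a spectral argument, a bound that implies (1) with $c=1$ and is stronger. These last two works are the closest to this one, and Section 5 explains the implications.

In this paper we prove (1) with $c=1/2$ directly from the definition of the cosine measure. The proof quotes no earlier theorem and uses no volumes, probability, eigenvalues or duality. We build an orthonormal basis whose $j$-th vector makes a cosine of at least $\mathrm{cm}(D)$ with at least $j$ members of $D$. Adding up the squared coordinates of the normalized members of $D$ in this basis gives $|D|\ge(1+2+\dots+n)\,\mathrm{cm}(D)^2$.

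The ingredients are classical, and we claim only their use to shorten the proof of (1). That a vertex of a $j$-dimensional polytope has at least $j$ active constraints is a basic fact of linear programming. It underlies the algorithm of Hare and Jarry-Bolduc [10] for computing the cosine measure, and its application to sections of the cube is a standard device in the theory of $s$-numbers [13]. Choosing extremal vectors in successive orthogonal complements is the pattern of the Dvoretzky–Rogers lemma [8]. Related lower bounds, for the sum of the norms of the vertices of a polytope containing the ball, were studied by Gluskin and Litvak [9].

Sections 2 and 3 recall the method and its complexity bounds. Section 4 contains the proof, for which only definition (2) and its consequence (3) are needed. Section 5 compares the result with the stronger known estimates.

## 2. The direct-search framework

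We consider the following scheme (see [5, Chapter 7] and [12]).

**Algorithm 2.1.** Fix $x_0\in\mathbb R^n$, $\alpha_0>0$, $0<\beta_1\le\beta_2<1\le\gamma$, and a forcing function $\rho(\alpha)=\mathcal C\alpha^p$ with $\mathcal C>0$ and $p>1$. At iteration $k$, call a point $x$ *acceptable* if $f(x)<f(x_k)-\rho(\alpha_k)$.

1. **Search (optional).** Look for an acceptable point among finitely many candidates.
2. **Poll.** If none has been found, select a PSS $D_k$ and look for one among the points $x_k+\alpha_k d$, $d\in D_k$.
3. **Update.** If an acceptable point has been found, take it as $x_{k+1}$ and choose $\alpha_{k+1}\in[\alpha_k,\gamma\alpha_k]$. If not, keep $x_{k+1}=x_k$ and choose $\alpha_{k+1}\in[\beta_1\alpha_k,\beta_2\alpha_k]$.

## 3. Worst case complexity bounds

Let $\|\cdot\|$ denote the Euclidean norm. The cosine measure [12] of a PSS $D$ is
$$\mathrm{cm}(D)=\min_{\|v\|=1}\ \max_{d\in D}\ \frac{d^\top v}{\|d\|}. \tag{2}$$
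A unit vector $v$ is a non-negative combination of members of $D$ and satisfies $v^\top v>0$, so $d^\top v>0$ for some $d\in D$. Since the minimum in (2) is attained, we have
$$0<\mathrm{cm}(D)\le 1,\qquad \mathrm{cm}(D)\,\|x\|\le\max_{d\in D}\frac{d^\top x}{\|d\|}\quad\text{for all }x\in\mathbb R^n. \tag{3}$$

**Assumption 3.1.** *There are positive constants $\kappa,m,\mu_1,\mu_2$ such that every $D_k$ has cosine measure at least $\kappa$, has at most $m$ elements, and consists of vectors with norms in $[\mu_1,\mu_2]$.*

Put $\hat p=p/\min\{1,p-1\}$. The next result gives the context for Section 4 and is not used in any proof.

**Theorem 3.1** ([15, 6]; see [7, Corollary 3.1]). *Let $f$ be bounded below and have a Lipschitz continuous gradient on $\mathbb R^n$. Suppose that Assumption 3.1 holds and that each search step uses $\mathcal O(m)$ evaluations. For $\epsilon\in(0,1)$, Algorithm 2.1 reaches an iterate with $\|\nabla f(x_k)\|\le\epsilon$ within*
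$$\mathcal O\big(m\kappa^{-\hat p}\epsilon^{-\hat p}\big) \tag{4}$$
*function evaluations. Suppose also that $f$ is convex, that it has minimizers, and that the distance to the set of minimizers is bounded on $\{x:f(x)\le f(x_0)\}$. Then the bound becomes*
$$\mathcal O\big(m\kappa^{-\hat p}\epsilon^{1-\hat p}\big). \tag{5}$$

For $p=2$ and $D_k=D_\oplus$, one can take $\hat p=2$, $m=2n$ and $\kappa=1/\sqrt n$. The bounds are then $\mathcal O(n^2\epsilon^{-2})$ and $\mathcal O(n^2\epsilon^{-1})$.

## 4. The optimal order of the bounds

The following is Theorem 4.1 of [7], with an explicit constant.

**Theorem 4.1.** *For every $n\ge1$ and every PSS $D$ in $\mathbb R^n$,*
$$\frac{|D|}{\mathrm{cm}(D)^2}\ \ge\ \frac{n(n+1)}2\ \ge\ \frac{n^2}{2}.$$

Let $N=|D|$, and let $d_1,\dots,d_N$ be the members of $D$, each divided by its norm. Repetitions in this list are allowed. The proof rests on one observation.

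**Lemma 4.1.** *Every subspace $V\subseteq\mathbb R^n$ of dimension $j\ge1$ contains a unit vector $u$ such that $d_i^\top u\ge\mathrm{cm}(D)$ for at least $j$ indices $i$.*

*Proof.* The closed set
$$P=\{x\in V:\ d_i^\top x\le 1\ \text{ for } i=1,\dots,N\}$$
contains $0$, and (3) gives $\|x\|\le 1/\mathrm{cm}(D)$ on $P$. Let $x$ be a point of $P$ of largest norm, and let $I=\{i: d_i^\top x=1\}$.

If $|I|<j$, some non-zero $w\in V$ is orthogonal to all $d_i$ with $i\in I$, and we may choose its sign so that $x^\top w\ge0$. For small $t>0$, the point $x+tw$ then lies in $P$ and is longer than $x$, a contradiction.

Thus $|I|\ge j$, and in particular $x\ne0$. The vector $u=x/\|x\|$ satisfies $d_i^\top u=1/\|x\|\ge\mathrm{cm}(D)$ for every $i\in I$. ∎

*Proof of Theorem 4.1.* For $j=n,n-1,\dots,1$, let $u_j$ be the vector given by Lemma 4.1 in the $j$-dimensional subspace $\{u_{j+1},\dots,u_n\}^\perp$, which is $\mathbb R^n$ when $j=n$. Then $u_1,\dots,u_n$ is an orthonormal basis, and so
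$$|D|=\sum_{i=1}^N\|d_i\|^2=\sum_{j=1}^n\sum_{i=1}^N(d_i^\top u_j)^2\ \ge\ \sum_{j=1}^n j\,\mathrm{cm}(D)^2=\frac{n(n+1)}2\,\mathrm{cm}(D)^2. \qquad ∎$$

In particular, the ratio $2n^2$ of $D_\oplus$ is within a factor of four of the best possible in every dimension. The optimality of $p=2$ and $D_k=D_\oplus$ in (4) and (5), as far as the orders in $n$ and $\epsilon$ are concerned, follows at once.

**Theorem 4.2.** *Under Assumption 3.1, for all $p>1$ and $\epsilon\in(0,1)$,*
$$m\kappa^{-\hat p}\epsilon^{-\hat p}\ \ge\ \tfrac12\,n^2\epsilon^{-2}\qquad\text{and}\qquad m\kappa^{-\hat p}\epsilon^{1-\hat p}\ \ge\ \tfrac12\,n^2\epsilon^{-1}.$$

*Proof.* We have $\hat p=p\ge2$ if $p\ge2$, and $\hat p=p/(p-1)>2$ if $1<p<2$. Since $\kappa\le\mathrm{cm}(D_0)\le1$, Theorem 4.1 gives
$$m\kappa^{-\hat p}\ \ge\ m\kappa^{-2}\ \ge\ \frac{|D_0|}{\mathrm{cm}(D_0)^2}\ \ge\ \frac{n^2}2 .$$
Multiply by $\epsilon^{-\hat p}\ge\epsilon^{-2}$ and by $\epsilon^{1-\hat p}\ge\epsilon^{-1}$, respectively. ∎

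The first inequality is Theorem 4.2 of [7], whose preprint version has the misprint $n^{-2}$ for $n^2$. As in [7], the statement concerns the expressions in (4) and (5). It is not a lower bound on the cost of an actual run of the algorithm.

## 5. Final remarks

The bound in Theorem 4.1 improves slightly with one more observation. By (3) applied to $-u_j$, some $d_i$ satisfies $d_i^\top u_j\le-\mathrm{cm}(D)$, and this index is not among the $j$ already counted. Hence $|D|/\mathrm{cm}(D)^2\ge n(n+3)/2$, with equality for $n=1$ and $D=D_\oplus$.

To obtain $c=1$, one can invoke the theorem of Ball and Prodromou [2]. It states that if $\sum_i v_iv_i^\top$ is the identity and $H$ is positive semidefinite, then some $y$ satisfies $|v_i^\top y|\le1$ for all $i$ and $y^\top Hy\ge\operatorname{tr}H$. Take $A=\sum_i d_id_i^\top$, $v_i=A^{-1/2}d_i$ and $H=A^{-1}$. The point $x=A^{-1/2}y$ satisfies $d_i^\top x\le 1$ for all $i$, so
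$$\mathrm{cm}(D)^{-2}\ge\|x\|^2\ge\operatorname{tr}A^{-1}\ge \frac{n^2}{\operatorname{tr}A}=\frac{n^2}{|D|}.$$
Here the work is done by the quoted theorem, which is sharp for every quadratic form. The proof in Section 4 gives up a factor of two in the constant and avoids that theorem altogether.

Ivanov [11] shows that an intersection of $N>n$ half-spaces containing the unit ball has a point of norm at least $\sqrt N\,\ln\frac{N}{N-n}$. By (3), this yields
$$\mathrm{cm}(D)^{-1}\ \ge\ \sqrt N\,\ln\frac{N}{N-n}\ \ge\ \frac n{\sqrt N}.$$
By a separate Gaussian argument, he also proves that $\mathrm{cm}(D)\le1/\sqrt n$ when $|D|=2n$. This settles the question, recalled at the end of [7], of whether $D_\oplus$ maximizes the cosine measure among sets of its size.

Our argument does not recover these sharper results, nor the covering estimate $\mathrm{cm}(D)=\mathcal O\big(\sqrt{n^{-1}\log(|D|/n)}\big)$ used in [7]. It shows that none of them is needed to establish the optimal order $n^2$.
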